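\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\DBr}{D_{\mathrm{Br}}}
\newcommand{\X}{\mathcal X}
\newcommand{\Ball}{\mathsf B}
\newcommand{\mP}{\bm P}
\newcommand{\sn}{\mathfrak s_n}
\newcommand{\en}{\mathfrak e_n}
\newcommand{\mn}{\mathfrak m_n}
\newcommand{\Qrn}{Q^{\mathrm{rn}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Uniform Discrete Diffusion with Random Re-noising Adapts to Hamming Covering Numbers at the Local Minimax KL Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

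\begin{document}
\maketitle

\begin{abstract}
Given $n$ samples from a distribution $P_0$ on $[K]^d$ with effective support size $\sn$, uniform discrete diffusion is known to reach the KL rate $\sn\log(eK^d/\sn)/n$. Yoon and Chakraborty obtain it up to a factor $\log n$, with networks and sampling grids of size exponential in $d$, and Blunda et al.\ obtain it with a regularized nonparametric score. This rate ignores where in $[K]^d$ the data lie. We keep the unregularized training objective and add one step to the sampler: a generated sequence is occasionally run through the forward process for a random time. With ReLU networks of polynomial size and $\widetilde{\mathcal O}(dn)$ sampling steps, the expected KL loss is then
\[
\mathcal O\Big(\tfrac1n\min\big\{\en,\ \sn\log(eK^d/\sn)\big\}\Big),
\]
where $\en$ is a weighted sum of Hamming covering numbers of $P_0$ over all radii. The procedure needs no knowledge of $P_0$. On clustered data its risk is smaller than that of every smoothing rule that treats unseen sequences alike, by a factor as large as order $d\log K/\log(dK)$. We prove that $\en/n$ is the local minimax rate around every distribution with $2\le\sn\le K^{\sqrt d/2}$, and is within a factor $\log(dK)$ of that rate for larger $\sn$. Over sparse effective support classes the procedure attains the exact asymptotic minimax constant. We also show that no choice of a single early-stopping time removes the factor $\log n$.
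\end{abstract}

\section{Introduction}

A discrete diffusion model corrupts sequences by a Markov chain and learns to undo the corruption \citep{austin,campbell,lou}. Under uniform corruption, accurate scores lead to accurate samples after a number of steps nearly linear in the sequence length $d$ \citep{dmitriev}. The number of observations needed is a separate matter. Without assumptions on the data, it is of the order of the number $K^d$ of possible sequences; see, for example, \citet{cho}.

Two recent papers replace $K^d$ by the effective support size
\[
\sn(P_0):=\sum_{x\in[K]^d}\min\{nP_0(x),1\}.
\]
\citet{yc} train a ReLU score network and stop the reverse process at time $1/n$. They prove
\begin{equation}\label{eq:yc}
\E\,\KL(P_0\Vert Q_{1/n})\lesssim\frac{\sn(P_0)\log(eK^d/\sn(P_0))}{n}\,\log n,
\end{equation}
give a minimax lower bound without the last factor, and leave the gap open. Their KL theorem requires optimization error $\mathcal O((Kn)^{-d})$, and its $\tau$-leaping version uses at least $(Kn)^d$ steps. \citet{blunda} remove the factor $\log n$ by adding to the objective the score-entropy loss of uniformly distributed data. They analyze the exact nonparametric minimizer, which is the score of an additive-smoothing estimator studied by \citet{mourtada}.

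In both bounds an unseen sequence costs about $d\log K$ nats, even if it differs from a training sequence in one token. Forward noise, however, reaches nearby sequences long before distant ones. For data made of families of close variants, such as mutated proteins or templated text, one would hope to pay only for the tokens that change. We therefore ask:
\begin{quote}
\emph{Can a uniform diffusion model of polynomial size exploit the unknown Hamming geometry of the data, and what is the best KL rate that this geometry permits?}
\end{quote}

\paragraph{Summary of contributions.}
We extend $\sn(P_0)$ to an effective covering number at each radius, and combine these into one quantity $\en(P_0)$.
\begin{itemize}
\item \textbf{A guarantee that adapts to geometry.}
Ordinary score-entropy training, followed at sampling time by one random re-noising step, has KL risk $\mathcal O(\min\{\en,\sn\log(eK^d/\sn)\}/n)$ (Theorem~\ref{thm:main}). The network size and the number of steps are polynomial, and optimization error $\mathcal O(1/n)$ is enough. The same model satisfies a high-probability bound and keeps the optimal TV rate.
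\item \textbf{Matching lower bounds.}
The rate $\en/n$ is locally minimax around every distribution with $2\le\sn\le K^{\sqrt d/2}$, with no regularity condition on its covering numbers (Theorem~\ref{thm:local}). On clustered classes, the estimators previously known to be minimax for effective support size lose an unbounded factor (Corollary~\ref{cor:cluster}). Adaptation costs nothing to first order in the worst case (Theorem~\ref{thm:constant}).
\item \textbf{A limit of early stopping.}
The factor $\log n$ in \eqref{eq:yc} is a property of the estimator. It remains even if the stopping time is chosen with knowledge of $P_0$ and the sample (Theorem~\ref{thm:stop}).
\end{itemize}

\section{Background and Problem Setting}

\paragraph{Notation.}
Throughout, $K,d,n\ge2$, $\X:=[K]^d$, and $\pi$ is uniform on $\X$. For $\mathcal C\subseteq\X$ and an integer $r\ge0$, let $\Ball_r(\mathcal C)$ be the set of states within Hamming distance $r$ of a point of $\mathcal C$. Let $V_r$ be the size of one ball of radius $r$, and put $\ell_r:=\log V_r$. Then
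\begin{equation}\label{eq:vol}
\ell_0=0,\qquad 1<\ell_1\le\log(dK),\qquad \ell_{r+r'}\le\ell_r+\ell_{r'},\qquad \ell_r=d\log K\quad(r\ge d).
\end{equation}
Write $\DBr(p,q):=p\log(p/q)-p+q\ge0$, so that $\KL(P\Vert Q)=\sum_x\DBr(P(x),Q(x))$. The squared Hellinger distance $d_{\mathrm H}^2(P,Q):=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ is at most $\KL(P\Vert Q)$ and at most $2\TV(P,Q)$. The function
\[
\phi(u):=u\log(eK^d/u),\qquad\phi(0):=0,
\]
is concave, and it increases on $[0,K^d]$. The constants $c,C$ and those in $\lesssim,\asymp$ do not depend on $K,d,n$ or $P_0$. In upper bounds they may depend on the constants in the hypotheses.

\subsection{Statistical Setup and Effective Covering Numbers}

We observe $n$ independent draws from $P_0$. Let $N_x$ be the number of draws equal to $x$, and let $\widehat P_0(x):=N_x/n$. Let $O$ be the set of observed states and $D_n:=|O|$. An estimator $\widetilde P$ is a possibly randomized map from samples to distributions on $\X$. The effective support class is $\mathcal P_s:=\{P:\sn(P)\le s\}$. We also use $n$ times the expected missing mass,
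\[
\mn(P):=\sum_xnP(x)(1-P(x))^n\le\sn(P).
\]

\begin{definition}
The \emph{effective covering number} of $P$ at radius $r$ and the \emph{covering complexity} of $P$ are
\[
\sn(P;r):=\min_{\mathcal C\subseteq\X}\big\{|\mathcal C|+nP(\X\setminus\Ball_r(\mathcal C))\big\},
\qquad
\en(P):=\sum_{r=0}^{d-1}\sn(P;r)\,(\ell_{r+1}-\ell_r).
\]
\end{definition}

The first quantity charges one unit for each ball and one for each observation expected to fall outside the balls. It is a penalized form of the covering numbers of a measure introduced by \citet{dudley}. It is nonincreasing in $r$, equals $1$ for $r\ge d$, and satisfies $\sn(P;0)=\sn(P)$. Hence
\[
\sn(P)\le\en(P)\le\sn(P)\,d\log K.
\]
The last expression is the order of $\phi(\sn(P))$ when $\sn(P)\le K^{d/2}$, and $\en(P)$ can be much smaller. For instance, if $\sn(P;r)\le m+s(r+1)^{-\gamma}$ for all $r$ and a fixed $\gamma>1$, then \eqref{eq:vol} gives $\en(P)\le md\log K+C_\gamma s\log(dK)$.

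\subsection{Uniform Discrete Diffusion}

Apart from the final re-noising step, the setting is that of \citet{yc}.

\paragraph{Forward process and score estimation.}
The forward kernel is
\[
\mP_t(x,y):=\prod_{i=1}^d\Big(e^{-t}\bm1\{x^i=y^i\}+\frac{1-e^{-t}}K\Big),\qquad t\in[0,\infty].
\]
For a distribution $\mu$ write $\mu_t:=\mu\mP_t$; in particular $\widehat P_t:=\widehat P_0\mP_t$. Fix a grid $\mathcal T=\{0=t_0<\dots<t_N=T\}$. The score-entropy loss of a positive score $\sigma$ is
\[
\mathcal L(\sigma;\mu):=\sum_{k=1}^N(t_k-t_{k-1})\sum_x\frac{\mu_{t_k}(x)}K\sum_{y\sim x}
\DBr\Big(\frac{\mu_{t_k}(y)}{\mu_{t_k}(x)},\sigma_{t_k}(y,x)\Big),
\]
where $y\sim x$ means Hamming distance one. The empirical denoising objective used in training equals $\mathcal L(\sigma;\widehat P_0)$ plus a term free of $\sigma$ \citep[Lemma~A.14]{yc}.

\paragraph{Neural-network score class.}
The class $\mathcal F(L,W,S,B;M)$ consists of ReLU networks with depth at most $L$, width at most $W$, and at most $S$ nonzero parameters, each of magnitude at most $B$. The inputs are $k/N$ and the one-hot encodings of $y$ and $x$. The output, clipped to $[M^{-1},M]$, is $\sigma_{t_k}(y,x)$. An $\varepsilon_{\mathrm{opt}}$-optimizer is a member $\widehat\sigma$ whose training loss is within $\varepsilon_{\mathrm{opt}}$ of the infimum over the class.

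\paragraph{Reverse sampler.}
A fixed-grid sampler $\mathcal A$ starts from $\pi$ at time $T$ and uses the scores on $\mathcal T$ to run to time $0$. Denote its output law by $Q^\sigma$, and put $\widehat Q:=Q^{\widehat\sigma}$.

\begin{assumption}\label{ass}
There are a constant $C_{\mathcal A}$ and a remainder $\mathcal R_{\mathcal A}=\mathcal R_{\mathcal A}(\mathcal T;M)$ such that $\KL(\mu\Vert Q^\sigma)\le C_{\mathcal A}\{\mathcal L(\sigma;\mu)+\mathcal R_{\mathcal A}\}$ for all distributions $\mu$ and all $\sigma$ with values in $[M^{-1},M]$.
\end{assumption}

By \citet[Theorem~1]{dmitriev}, $\tau$-leaping with largest step $\Delta\lesssim1$ satisfies this assumption with a universal constant and $\mathcal R_{\mathcal A}=e^{-T}d\log K+\Delta d\log(K/\Delta)$.

\begin{definition}[Re-noised sampler]\label{def:rn}
Draw $Z\sim\widehat Q$ and put $\lambda(Z):=1/(2+N_Z)$. With probability $1-\lambda(Z)$, return $Z$. Otherwise return a draw from $\mP_\zeta(Z,\cdot)$, where the independent time $\zeta$ is standard exponential with probability $1/2$ and infinite with probability $1/2$. We write $\Qrn$ for the law of the output.
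\end{definition}

The step has no tuning parameter. It can be read as randomized early stopping: along an exact reverse trajectory that ends at $Z$, the state visited at time $t$ has law $\mP_t(Z,\cdot)$. Its effect is to take mass of order $1/n$ from each distinct observation and spread it over all distances from that observation. It thus combines absolute discounting \citep{ney,falahatgar} with the categorical kernel of \citet{aitchison}, used at a random bandwidth.

The training counts are optional. All our guarantees remain true if $N_Z$ is replaced by the number of copies of $Z$ among $n$ fresh draws from $\widehat Q$. That version uses only the trained network, at the price of $n$ extra reverse runs per output.

\section{Statistical Guarantees}

\subsection{Guarantee for the Re-noised Sampler}

The results of this subsection are proved in Appendix~\ref{app:upper}.

\begin{theorem}[Geometry-adaptive guarantee]\label{thm:main}
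Let $T\ge1$, and put
\[
M:=\frac{1+(K-1)e^{-t_1}}{1-e^{-t_1}},\qquad \Gamma:=d\log\frac K{1-e^{-t_1}}+\log(nT).
\]
Let Assumption~\ref{ass} hold with $\mathcal R_{\mathcal A}\lesssim1/n$, and let $\varepsilon_{\mathrm{opt}}\lesssim1/n$. There is a class $\mathcal F(L,W,S,B;M)$, depending on neither $P_0$ nor the sample, with
\[
L\lesssim\Gamma^2,\quad W\lesssim d(KN+n)+\Gamma^3,\quad S\lesssim dK^2N+dn\Gamma+\Gamma^4,\quad B\lesssim N+e^{2\Gamma},
\]
for which the following hold for every $P_0$ and every $\varepsilon_{\mathrm{opt}}$-optimizer. Here $\sn,\mn,\en$ are evaluated at $P_0$.
\begin{enumerate}
\item[(i)] The expected KL loss satisfies
\[
\E\,\KL(P_0\Vert\Qrn)\le\frac{\min\{6\en,\phi(\mn)\}+C\sn}{n}
\lesssim\frac1n\min\Big\{\en,\ \sn\log\frac{eK^d}{\sn}\Big\}.
\]
\item[(ii)] If $n\ge12$ and $e^{-n/6}<\alpha<e^{-2}$, then with probability at least $1-7\alpha$,
\[
\KL(P_0\Vert\Qrn)\lesssim\frac{\min\{\en,\phi(\sn)\}+\big(d\log K+\log\log\frac1\alpha\big)\log\frac1\alpha}{n}.
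\]
\item[(iii)] $\E\,\TV(P_0,\Qrn)\lesssim\sqrt{\sn/n}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Guarantee for $\tau$-leaping]\label{cor:tau}
Let $\Lambda:=\log(Kdn)$. Theorem~\ref{thm:main} applies to $\tau$-leaping on the uniform grid with $T=\Lambda$ and $N=\lceil dn\Lambda^2\rceil$. The class can be taken with
\[
L\lesssim d^2\Lambda^2,\quad W\lesssim d^2Kn\Lambda^2+d^3\Lambda^3,\quad S\lesssim d^2K^2n\Lambda^2+d^4\Lambda^4,\quad\log B\lesssim d\Lambda.
\]
\end{corollary}

\paragraph{Interpretation of the parameters.}
Up to constants, these are the sizes in the TV guarantee of \citet[Corollary~4]{yc} with the unknown $\sn$ replaced by $1$. Their KL guarantee needs exponentially larger ones because the sampler must reproduce every probability of $\widehat P_{1/n}$, and these can be of order $(Kn)^{-d}$. Here the sampler only has to reproduce the atoms of $\widehat P_0$, which have mass at least $1/n$. The small probabilities come from the forward kernel, which is simulated exactly. In both analyses it is the forward noise that provides generalization beyond the sample.

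\subsection{Minimax Lower Bounds}

The remaining results are proved in Appendix~\ref{app:lower}. In them, $\Qrn$ is built as in Corollary~\ref{cor:tau}.

For a distribution $P^\star$, define
\[
\mathcal N_n(P^\star):=\Big\{P:\ d_{\mathrm H}^2(P,P^\star)\le\frac{\sn(P^\star)}n,\quad
\sn(P;2r)\le3\,\sn(P^\star;r)\text{ for all }r\ge0\Big\}.
\]
These distributions lie within sampling error of $P^\star$. Their covering numbers are no larger than those of $P^\star$, up to constant factors in the radius and the count.

\begin{theorem}[Local minimax rate]\label{thm:local}
If $2\le\sn(P^\star)\le K^{\sqrt d/2}$, then
\[
\inf_{\widetilde P}\sup_{P\in\mathcal N_n(P^\star)}\E_P\KL(P\Vert\widetilde P)
\asymp\sup_{P\in\mathcal N_n(P^\star)}\E_P\KL(P\Vert\Qrn)
\asymp\frac{\en(P^\star)}n.
\]
If we assume only $\sn(P^\star)\ge2$, both risks lie between $c\,\en(P^\star)/(n\log(dK))$ and $C\en(P^\star)/n$. The same statements hold if the Hellinger constraint is dropped.
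\end{theorem}

The estimators in the infimum may know $P^\star$, while $\Qrn$ does not. The restriction on $\sn$ is automatic when $n\le K^{\sqrt d/2}$. For the values $K=50{,}257$ and $d=1024$ used by \citet{lou}, this threshold exceeds $10^{75}$. Some restriction is necessary. If $P^\star=\pi$ and $n\ge K^d$, then $\en\gtrsim K^d\log(dK)$, while add-one smoothing has risk at most $K^d/n$.

For clustered data no slack in the radius is needed. Put
\[
\mathcal P_{s,m,r}:=\{P:\sn(P)\le s,\ \sn(P;r)\le m\}.
\]
Its members have effectively at most $s$ states, grouped in at most $m$ balls of radius $r$ with unknown centers.

\begin{corollary}[Clustered distributions]\label{cor:cluster}
Let $d\ge3$, and let $r,m,s$ be integers with $1\le r\le d$ and $2\le m\le s\le\min\{n,m\sqrt{V_r},K^{d/2}\}$. Then
\[
\inf_{\widetilde P}\sup_{P\in\mathcal P_{s,m,r}}\E_P\KL(P\Vert\widetilde P)\asymp\frac{s\log V_r+md\log K}n,
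\]
and $\Qrn$ attains this rate. Every estimator that assigns equal probabilities to all unobserved states has maximal risk $\gtrsim sd\log K/n$ over the same class.
\end{corollary}

For example, take $r=3$ and $s=md$ with $d\ge5$, so that $V_3\ge d^2$. The two rates are then $s\log(dK)/n$ and $sd\log K/n$. In the range $s\log(dK)\ll n\lesssim sd\log K$, the re-noised sampler is uniformly consistent in KL and no estimator of the second kind is.

When there is no geometry to exploit, the same sampler is optimal including the constant.

\begin{theorem}[Exact asymptotic minimaxity]\label{thm:constant}
Along any sequence of parameters with $s\le n$, $s\to\infty$ and $K^d/s\to\infty$, both
\[
\inf_{\widetilde P}\sup_{P\in\mathcal P_s}\E_P\KL(P\Vert\widetilde P)
\qquad\text{and}\qquad
\sup_{P\in\mathcal P_s}\E_P\KL(P\Vert\Qrn)
\]
equal $(1+o(1))\,\frac sn\log\frac{K^d}s$.
\end{theorem}

\paragraph{Comparison with classical estimators.}
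Additive smoothing, Good--Turing and absolute discounting with uniform redistribution treat all unobserved states alike, so the last part of Corollary~\ref{cor:cluster} applies to them. Suitable versions attain the rate $\phi(s)/n$ over $\mathcal P_s$ \citep{falahatgar,mourtada}. We do not claim the leading term in Theorem~\ref{thm:constant} as new for such estimators; the point is that a geometry-adaptive diffusion model attains it. Local minimax theory under KL loss on an alphabet without a metric is developed by \citet{ye}. The use of covering numbers to bound the mass far from a sample is due to \citet{berend}; see also \citet{maurer}.

\paragraph{Comparison with existing diffusion bounds.}
Theorem~\ref{thm:main}(i) improves \eqref{eq:yc} by a factor of order at least $\log n$ for every $P_0$. The branch involving $\phi$ corresponds to the bounds of \citet{blunda}, who also treat masking diffusion and whose tail bound uses a finer missing-support parameter. We obtain that branch for approximately trained networks and a discretized sampler. The branch involving $\en$ has no counterpart in either paper. It cannot hold for the smoothed law that the models of Blunda et al.\ are trained to reproduce, since that law is constant on unobserved states. Nearest-neighbor distances do appear in the proof of \eqref{eq:yc} \citep[Lemmas~A.10--A.11]{yc}, where they are bounded through $\sn$ alone. Our analysis starts from that idea. The bounds of \citet{wakasugi} rest on spectral assumptions, which we do not make.

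\subsection{Suboptimality of a Single Stopping Time}

Run with the exact empirical score and stopped at time $\delta$, the ideal reverse process has law $\widehat P_\delta$.

\begin{theorem}[Lower bound for early stopping]\label{thm:stop}
Let $s$ be an integer with $2\le s\le n/2$, and let $d\ge64\log(es)$. There is $P_0\in\mathcal P_s$ with
\[
\E\inf_{\delta\ge0}\KL(P_0\Vert\widehat P_\delta)\ge\frac{sd}{64n}\log\frac{Kn}s.
\]
For the same $P_0$, the estimator in \eqref{eq:yc} has risk at least half this bound minus $\mathcal O((Kn)^{-d})$.
\end{theorem}

The bound exceeds the minimax rate by a factor of order $1+\log(n/s)/\log K$. For fixed $K$ and $s\le\sqrt n$, this is of order $\log n$. Hence \eqref{eq:yc} cannot be improved in that regime without changing the estimator.

\section{Conclusion}

With one random re-noising step, a polynomial-size uniform diffusion model attains the minimax KL rate over effective support classes. It improves on that rate whenever the covering complexity of the data is smaller. Our local lower bound matches up to constants for $2\le\sn\le K^{\sqrt d/2}$. For larger effective supports a factor of at most $\log(dK)$ remains. As in the earlier network analysis, the optimization accuracy is a hypothesis, and we do not prove that a particular training algorithm reaches it.

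\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Preliminary Results}

\subsection{Some Facts on Divergences and Covering Numbers}

\begin{lemma}\label{lem:elem}
For $p\ge0$ and $q,w>0$,
\begin{align}
q&\le2\DBr(p,q)+2p,\label{eq:mass}\\
p\log\frac pw&\le2\DBr(p,q)+\frac{(q-w)^2}w+p-w.\label{eq:three}
\end{align}
Moreover, all distributions $P,Q$ satisfy $\sn(Q)\le2\sn(P)+2n\KL(P\Vert Q)$.
\end{lemma}

\begin{proof}
Expanding $\DBr(p,qe^v)\ge0$ gives $pv\le\DBr(p,q)+q(e^v-1)$. The choice $v=-\log2$ gives \eqref{eq:mass}. For \eqref{eq:three}, choose $v=\log(q/w)$ and add the identity $p\log(p/q)=\DBr(p,q)+p-q$. Finally, \eqref{eq:mass} implies $\min\{nq,1\}\le2n\DBr(p,q)+2\min\{np,1\}$, which is also true for $q=0$. Sum this over the states.
\end{proof}

Put $a_r:=\ell_{2r+2}-\ell_{2r}$ for $0\le r<d$. These numbers are nonnegative and sum to $d\log K$.

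\begin{lemma}\label{lem:abel}
For every $P$, we have $\sum_{r<d}a_r\,\sn(P;r)\le2\en(P)$.
\end{lemma}

\begin{proof}
The sequence $(\sn(P;r))_{r<d}$ is a nonnegative combination of the sequences $\bm1\{r\le u\}$ with $u<d$. For each of these, the claim reads $\ell_{2u+2}\le2\ell_{u+1}$, which follows from \eqref{eq:vol}.
\end{proof}

The expectation bound in the next lemma adapts the argument of \citet{berend}.

\begin{lemma}\label{lem:missing}
Let $U_r:=P_0(\X\setminus\Ball_r(O))$. For all $r\ge0$ and $u\ge0$,
\[
n\E U_{2r}\le\sn(P_0;r),\qquad\Prob\{nU_{2r}>\sn(P_0;r)+u\}\le e^{-u}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ attain $\sn(P_0;r)$. Partition $\Ball_r(\mathcal C)$ into at most $|\mathcal C|$ cells of diameter at most $2r$. Let $U'$ be the total mass of the cells with no observation. Then $U_{2r}\le U'+P_0(\X\setminus\Ball_r(\mathcal C))$. A cell of mass $p$ contributes $p(1-p)^n\le1/n$ to $\E U'$, which proves the first claim. A fixed union of cells with mass above $(|\mathcal C|+u)/n$ is missed with probability at most $e^{-|\mathcal C|-u}$. There are at most $2^{|\mathcal C|}$ such unions, which proves the second.
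\end{proof}

\subsection{The Re-noising Kernel}

\begin{lemma}\label{lem:kernel}
Let $\kappa:=\E\,\mP_\zeta$. If $z$ and $y$ are at Hamming distance $r\ge1$, then $\kappa(z,y)\ge\frac12K^{-d}+\frac12V_r^{-3}$.
\end{lemma}

\begin{proof}
The event $\zeta=\infty$ gives the first term. If $\zeta$ is standard exponential, then $\beta=1-e^{-\zeta}$ is uniform on $[0,1]$, and $\mP_\zeta(z,y)\ge(\beta/K)^r(1-\beta)^{d-r}$. The integral of this over $\beta$ is $[(d+1)\binom drK^r]^{-1}$. Now $K^r\le2^r(K-1)^r$, and each of $d+1$, $2^r$ and $\binom dr(K-1)^r$ is at most $V_r$.
\end{proof}

\subsection{Quoted Results}

\begin{lemma}[{\citealp[Lemmas~A.4 and A.18]{yc}}]\label{lem:net}
Let $\mu$ have at most $D$ atoms, let $\varepsilon\in(0,1)$, and let $M$ be as in Theorem~\ref{thm:main}. Put $B_0:=(K/(1-e^{-t_1}))^d$ and $\Gamma':=\log(B_0/\varepsilon)$. The ratios $\mu_{t_k}(y)/\mu_{t_k}(x)$, for $k\ge1$ and $y\sim x$, lie in $[M^{-1},M]$. They are all approximated within $\varepsilon$ by one member of $\mathcal F(L,W,S,B;M)$, where
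\[
L\lesssim\Gamma'^2,\quad W\lesssim d(KN+D)+\Gamma'^3,\quad S\lesssim dK^2N+dD\Gamma'+\Gamma'^4,\quad B\lesssim N+B_0^2+\varepsilon^{-2}.
\]
\end{lemma}

\begin{lemma}\label{lem:emp}
With $s=\sn(P_0)$, we have $s/2\le\E D_n\le s$ and $\E\,\TV(P_0,\widehat P_0)\le\frac32\sqrt{s/n}$. Also $\Prob\{D_n\le s/4\}\le e^{-s/16}$.
\end{lemma}

The first two claims are in \citet[Lemmas~A.2 and A.6]{yc}. The third follows from the Chernoff bound $\Prob\{D_n\le\E D_n/2\}\le e^{-\E D_n/8}$, which applies because occupancy indicators are negatively associated \citep{dubhashi}.

\begin{lemma}[{\citealp[Eq.~(5) and Theorem~1]{mourtada}}]\label{lem:laplace}
Let $\mathcal K$ be the KL loss of the add-one estimator $(N_a+1)/(n+k)$ of an arbitrary distribution on $k$ symbols. Then $\E\mathcal K\le k/n$. If $n\ge12$ and $e^{-n/6}<\alpha<e^{-2}$, then with probability at least $1-4\alpha$,
\[
n\mathcal K\lesssim k+\log(1/\alpha)\log\log(1/\alpha).
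\]
\end{lemma}

For $k=1$ the lemma is trivial, since $\mathcal K=0$.

\section{Proofs for the Upper Bounds}\label{app:upper}

Write $p_y,\hat p_y,\hat q_y$ for the masses of $P_0,\widehat P_0,\widehat Q$, and put $s:=\sn(P_0)$.

\subsection{Accuracy of the Trained Sampler}

\begin{lemma}\label{lem:train}
Under the hypotheses of Theorem~\ref{thm:main}, there is a class of the stated size such that, for every sample, $\KL(\widehat P_0\Vert\widehat Q)\lesssim1/n$ and
\begin{equation}\label{eq:train}
\widehat Q(O^c)+\sum_{y\in O}\frac{(\hat p_y-\hat q_y)^2}{\hat p_y}\lesssim\frac1n,
\qquad
\hat q_y\asymp\hat p_y\ \text{ and }\ \hat q_y\lambda(y)\asymp\frac1n\quad(y\in O).
\end{equation}
\end{lemma}

\begin{proof}
The first step follows the TV proof of \citet{yc}. Apply Lemma~\ref{lem:net} to $\widehat P_0$ with $D=n$ and $\varepsilon=(dnMT)^{-1/2}$. Since $dM\le B_0$, we have $\Gamma'\lesssim\Gamma$ and $B_0^2+\varepsilon^{-2}\le2e^{2\Gamma}$. This gives the stated sizes. For $u,v\in[M^{-1},M]$ we have $\DBr(u,v)\le M(u-v)^2/2$, and each state has fewer than $dK$ neighbors. The approximating network therefore has loss at most $dMT\varepsilon^2/2=1/(2n)$. Hence $\mathcal L(\widehat\sigma;\widehat P_0)\lesssim1/n$, and Assumption~\ref{ass} gives $\KL(\widehat P_0\Vert\widehat Q)\le C_0/n$ for a constant $C_0$.

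The second step uses the compactness argument of their Lemma~A.13, restricted to the observed states. With $h(u):=u-1-\log u$,
\[
\KL(\widehat P_0\Vert\widehat Q)=\widehat Q(O^c)+\sum_{y\in O}\hat p_y\,h(\hat q_y/\hat p_y).
\]
Since $\hat p_y\ge1/n$ on $O$, each ratio $\hat q_y/\hat p_y$ lies in $\{h\le C_0\}$. This is a compact subset of $(0,\infty)$, on which $h(u)\gtrsim(u-1)^2$. Together with $\hat p_y\lambda(y)=N_y/(n(2+N_y))\asymp1/n$, this proves \eqref{eq:train}.
\end{proof}

From here on we use only the conclusions of this lemma and $\lambda\le1/2$. In the version without training counts, the re-noising probability at $y$ is $\E[1/(2+N')]$ with $N'\sim\operatorname{Bin}(n,\hat q_y)$. It lies between $1/(2+n\hat q_y)$ and $\min\{1/2,1/(n\hat q_y)\}$. Since $n\hat q_y\gtrsim1$ on $O$, it has the same properties.

\subsection{A Deterministic Loss Decomposition}

Let $R(y)$ be the Hamming distance from $y$ to $O$, and put
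\[
g(y):=\min\{3\ell_{R(y)},\ \log(K^d/D_n)\},\qquad G:=\sum_{y\notin O}p_y\,g(y).
\]
We show that $G$ is the only part of the loss that can exceed order $s/n$ in expectation. To do so we compare the rest with add-one smoothing on a small alphabet, which serves only in the analysis.

Let $H:=\{y:p_y\ge1/n\}$. Merge the states outside $H$ into one symbol $*$, with mass $p_*\le s/n$ and count $N_*$. The new alphabet has $k:=|H|+1\le2s\le2n$ symbols. On it put
\[
l_a:=\frac{N_a+1}{n+k},\qquad\mathcal K:=\sum_{a\in H\cup\{*\}}\DBr(p_a,l_a).
\]

\begin{lemma}\label{lem:decomp}
For every sample, $\KL(P_0\Vert\Qrn)\le G+C(\mathcal K+s/n)$.
\end{lemma}

\begin{proof}
By Definition~\ref{def:rn},
\[
\Qrn(y)=\hat q_y(1-\lambda(y))+\sum_z\hat q_z\lambda(z)\kappa(z,y).
\]
For $y\notin O$, \eqref{eq:train} and Lemma~\ref{lem:kernel} give a constant $c_1\in(0,1]$ such that
\[
\Qrn(y)\ge\frac{c_1}n\big(D_nK^{-d}+V_{R(y)}^{-3}\big)\ge\frac{c_1}ne^{-g(y)}.
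\]
Define $w_y:=\hat q_y(1-\lambda(y))$ for $y\in O$ and $w_y:=c_1/n$ otherwise. Then $w_y\asymp\max\{N_y,1\}/n$, and
\[
\KL(P_0\Vert\Qrn)\le G+\sum_yp_y\log\frac{p_y}{w_y}.
\]
Outside $H$ the ratio $p_y/w_y$ is bounded, so those states contribute at most $Cp_*\le Cs/n$. On $H$, inequality \eqref{eq:three} gives
\begin{equation}\label{eq:heavy}
\sum_{y\in H}p_y\log\frac{p_y}{w_y}\le2\mathcal K+\sum_{y\in H}\frac{(l_y-w_y)^2}{w_y}+\sum_{y\in H}(p_y-w_y).
\end{equation}

Consider the first sum on the right. For $y\in H\setminus O$ the summand is at most $1/(c_1n)$. For $y\in H\cap O$ we have $l_y-\hat p_y=(1-k\hat p_y)/(n+k)$. Using \eqref{eq:train} and $\hat p_y\ge1/n$,
\[
|l_y-w_y|\lesssim\frac1n+\frac{k\hat p_y}n+|\hat p_y-\hat q_y|,
\qquad
\frac{(l_y-w_y)^2}{w_y}\lesssim\frac1n+\frac{k^2\hat p_y}{n^2}+\frac{(\hat p_y-\hat q_y)^2}{\hat p_y}.
\]
So the first sum is $\lesssim k/n+k^2/n^2\lesssim s/n$.

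The second sum in \eqref{eq:heavy} is at most
\[
1-\sum_{y\in H\cap O}w_y=\widehat Q(O^c)+\widehat Q(O\setminus H)+\sum_{y\in H\cap O}\hat q_y\lambda(y)\lesssim\frac{N_*+k}n.
\]
Finally, \eqref{eq:mass} gives $N_*/n\le3l_*\le6(\mathcal K+p_*)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:tau}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Lemma~\ref{lem:laplace} gives $\E\mathcal K\le2s/n$. By Lemma~\ref{lem:decomp}, it remains to bound $\E G$. Since $U_r$ is nonincreasing in $r$,
\begin{equation}\label{eq:G}
G\le3\sum_yp_y\ell_{R(y)}=3\sum_{r\ge0}(\ell_{r+1}-\ell_r)U_r\le3\sum_{r<d}a_rU_{2r}.
\end{equation}
Lemmas~\ref{lem:missing} and~\ref{lem:abel} yield $n\E G\le6\en$.

For the other bound, add an independent draw $Y\sim P_0$ to the sample. Let $\Phi$ be the number of the $n+1$ draws whose value occurs exactly once. By exchangeability, $\E\Phi=(n+1)\mn/n$. If $Y\notin O$, then $\Phi\le D_n+1\le eD_n$. Using exchangeability again, and then concavity,
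\[
\E G\le\E\Big[\bm1\{Y\notin O\}\log\frac{eK^d}\Phi\Big]
=\frac{\E\phi(\Phi)}{n+1}\le\frac{\phi(\E\Phi)}{n+1}\le\frac{\phi(\mn)}n.
\]
This proves the first inequality in (i). The second follows from $\mn\le s\le K^d$ and $s\le\min\{\en,\phi(s)\}$.

(ii) Outside an event of probability $4\alpha$, Lemma~\ref{lem:laplace} bounds $\mathcal K$ as required. Let $\xi_r:=\max\{nU_{2r}-\sn(P_0;r),0\}$. Lemma~\ref{lem:missing} gives $\E e^{\xi_r/2}\le2$. By convexity, the weighted average $\bar\xi:=\sum_ra_r\xi_r/(d\log K)$ also satisfies $\E e^{\bar\xi/2}\le2$. Markov's inequality, \eqref{eq:G} and Lemma~\ref{lem:abel} give, with probability at least $1-\alpha$,
\[
nG\le6\en+6d\log K\,\log(2/\alpha).
\]

Next, $G\le U_0\log(K^d/D_n)$, and $nU_0\le s+\log(1/\alpha)$ with probability at least $1-\alpha$. If $s\le16\log(1/\alpha)$, this gives $nG\le17d\log K\,\log(1/\alpha)$. Otherwise Lemma~\ref{lem:emp} gives $D_n>s/4$ with probability at least $1-\alpha$, and then $nG\le2s\log(4K^d/s)\lesssim\phi(s)$. A union bound and Lemma~\ref{lem:decomp} prove (ii).

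(iii) By \eqref{eq:train}, $\TV(\widehat Q,\Qrn)\le\sum_z\hat q_z\lambda(z)\lesssim D_n/n$. Pinsker's inequality gives $\TV(\widehat P_0,\widehat Q)\lesssim n^{-1/2}$. The claim follows from Lemma~\ref{lem:emp}, the triangle inequality and $1\le s\le n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tau}]
The step size is $\Delta=t_1\asymp1/(dn\Lambda)$, so $\log(K/\Delta)\lesssim\Lambda$. Thus $e^{-T}d\log K\le1/n$, $\Delta d\log(K/\Delta)\lesssim1/n$ and $\Gamma\lesssim d\Lambda$. Substitute these into Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}

\subsection{A Planting Lemma}

Priors that hide rare atoms are used by \citet{mourtada} and \citet{yc}. We need a version with an arbitrary base distribution and with hiding sets that may differ and overlap.

\begin{lemma}\label{lem:plant}
Let $P^\circ$ be a distribution, let $F_1,\dots,F_m\subseteq\X$ be nonempty, and let $\eta\in(0,1)$ satisfy $\eta m\le n$. Draw $Z_j$ uniformly from $F_j$, independently, and put
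\[
P^Z:=\Big(1-\frac{\eta m}n\Big)P^\circ+\frac\eta n\sum_{j=1}^m\delta_{Z_j}.
\]
For an estimator $\widetilde P$, let $\varrho:=n\,\E_Z\E_{P^Z}\KL(P^Z\Vert\widetilde P)$. If $\varrho<\infty$, then
\[
\varrho\ge\eta(1-\eta)\sum_{j=1}^m\log\frac{\eta(1-\eta)|F_j|}{2e\Sigma},
\qquad\text{where }\Sigma:=\sn(P^\circ)+\eta m+\varrho.
\]
\end{lemma}

\begin{proof}
Put $\bar q(x):=\min\{n\widetilde P(x),1\}$. Since $\sn(P^Z)\le\sn(P^\circ)+\eta m$, Lemma~\ref{lem:elem} gives $\E\sum_x\bar q(x)\le2\Sigma$. Let $\log_+$ be the positive part of the logarithm. From $\DBr(p,q)\ge p\log_+(p/(eq))$ and $P^Z(Z_j)\ge\eta/n$ we obtain
\begin{equation}\label{eq:plant}
n\KL(P^Z\Vert\widetilde P)\ge\eta\sum_j\log_+\frac\eta{en\widetilde P(Z_j)}
=\eta\sum_j\log_+\frac\eta{e\bar q(Z_j)}.
\end{equation}
This remains valid when some of the $Z_j$ coincide.

Generate each observation by first choosing one of the $m+1$ mixture components. Let $\mathcal E_j$ be the event that component $j$ is never chosen, so $\Prob(\mathcal E_j)=(1-\eta/n)^n\ge1-\eta$. Given $\mathcal E_j$, the state $Z_j$ is uniform on $F_j$ and independent of $\widetilde P$. Hence
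\[
\E[\bar q(Z_j)\mid\mathcal E_j]\le\frac{2\Sigma}{(1-\eta)|F_j|}.
\]
The $j$th summand in \eqref{eq:plant} is nonnegative, so its mean is at least $1-\eta$ times its mean given $\mathcal E_j$. In the latter, replace $\log_+$ by $\log$ and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

Write $s_r:=\sn(P^\star;r)$ and $s:=s_0$. If $P$ satisfies the covering constraints in $\mathcal N_n(P^\star)$, then monotonicity and Lemma~\ref{lem:abel} give
\[
\en(P)\le\sum_{r<d}a_r\,\sn(P;2r)\le6\en(P^\star).
\]
The upper bounds therefore follow from Theorem~\ref{thm:main}, with or without the Hellinger constraint.

Let $\varrho^\star$ be $n$ times the minimax risk over $\mathcal N_n(P^\star)$. Steps 1--4 show that $\en(P^\star)\lesssim\varrho^\star+s$ when $s\le K^{\sqrt d/2}$, and that $\en(P^\star)\lesssim\varrho^\star+s\log(dK)$ in general. Step 5 shows that $s\lesssim\varrho^\star$. Together these prove the lower bounds.

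\paragraph{Step 1: packings at all scales.}
Let $I:=\lfloor\log_2s\rfloor$, $r_0:=d$, and $r_i:=\min\{r:s_r<2^i\}$ for $1\le i\le I$. Then $r_0\ge r_1\ge\dots\ge r_I\ge1$. If $r<d$ and $i=\lfloor\log_2s_r\rfloor$, then $r<r_i$ and $s_r<2^{i+1}$. Consequently
\begin{equation}\label{eq:dyadic}
\en(P^\star)\le2\sum_{i=0}^I2^i\ell_{r_i}.
\end{equation}

For $1\le k\le I$, let $\mathcal C_k$ attain the minimum defining $s_{r_k}$. For $1\le i\le I$, put
\[
E_i:=\bigcap_{1\le k\le i-2}\Ball_{r_k}(\mathcal C_k),
\]
where an empty intersection is $\X$. Then $nP^\star(E_i^c)\le\sum_{1\le k\le i-2}2^k<2^{i-1}$. A maximal subset of $E_i$ with pairwise distances at least $r_i$ covers $E_i$ at radius $r_i-1$. Its size is therefore at least $s_{r_i-1}-nP^\star(E_i^c)>2^{i-1}$. Let $\mathcal S_i$ consist of $2^{i-1}$ of its points. Define $F_i:=\Ball_{r_i}(\mathcal S_i)$ and $F_0:=\X$.

\paragraph{Step 2: volumes.}
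We claim that, if $s\le K^{\sqrt d/2}$,
\begin{equation}\label{eq:F}
|F_i|\ge2^{i-3}V_{r_i}^{1/4},\qquad0\le i\le I.
\end{equation}
This is clear for $i=0$. Let $i\ge1$. If $r_i\ge3$, the balls of radius $\lfloor(r_i-1)/2\rfloor\ge r_i/4$ around the points of $\mathcal S_i$ are disjoint. By \eqref{eq:vol}, each has at least $V_{r_i}^{1/4}$ points, which gives \eqref{eq:F}.

If $r_i\le2$, let $b:=\lfloor\sqrt d\rfloor$. Shearer's projection inequality \citep{chung} says that the geometric mean of the sizes of the projections of $\mathcal S_i$ onto all sets of $d-b$ coordinates is at least $|\mathcal S_i|^{1-b/d}$. By the restriction on $s$, this is at least $|\mathcal S_i|/\sqrt K$. Choose a set $J$ of $b$ coordinates whose deletion leaves that many distinct projections, and keep one point of $\mathcal S_i$ for each projection. Changing at most one coordinate in $J$ yields $1+b(K-1)\ge\sqrt d\,K/4$ states per point, and all these states are distinct. Hence
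\[
|F_i|\ge2^{i-3}\sqrt{dK}\ge2^{i-3}V_2^{1/4}.
\]
This is the only use of the restriction on $s$. Without it, the trivial bound $|F_i|\ge2^{i-1}$ gives \eqref{eq:F} with the right side divided by $\sqrt{dK}$.

\paragraph{Step 3: the prior is supported on $\mathcal N_n(P^\star)$.}
In Lemma~\ref{lem:plant} take $P^\circ=P^\star$, $\eta=1/8$, and $2^i$ copies of $F_i$ for each $0\le i\le I$. Then $m<2^{I+1}\le2s$, so $\eta m\le n$ and $d_{\mathrm H}^2(P^Z,P^\star)\le2\eta m/n\le s/n$.

Fix $r\ge0$. If $s_r\ge2^I$, then $\sn(P^Z;2r)\le s_r+\eta m\le3s_r$. Otherwise $2^{k-1}\le s_r<2^k$ for some $1\le k\le I$, and $r\ge r_k$. For $i\ge k+2$ we have $\mathcal S_i\subseteq\Ball_{r_k}(\mathcal C_k)$ and $r_i\le r_k$, so $F_i\subseteq\Ball_{2r}(\mathcal C_k)$. The remaining levels hold fewer than $2^{k+2}$ planted atoms. Using the centers $\mathcal C_k$,
\[
\sn(P^Z;2r)\le s_{r_k}+\eta2^{k+2}\le3\cdot2^{k-1}\le3s_r.
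\]

\paragraph{Step 4: the Bayes risk.}
Consider an estimator with $\varrho<\infty$. Here $s\le\Sigma\le2s+\varrho$. Lemma~\ref{lem:plant} and \eqref{eq:F} give
\[
\frac{64}7\varrho\ge\sum_{i=0}^I2^i\Big(\frac{\ell_{r_i}}4-\log\frac\Sigma{2^i}-C\Big).
\]
Since $\log u\le\sqrt u$, we have $\sum_i2^i\log(\Sigma/2^i)\lesssim\sqrt{s\Sigma}\le\Sigma$. With \eqref{eq:dyadic}, this gives $\en(P^\star)\lesssim\varrho+s$. Without the restriction on $s$, the right side acquires a further term of order $s\log(dK)$. By Step 3, $\varrho/n$ is at most the maximal risk of the estimator over $\mathcal N_n(P^\star)$. The same inequalities thus hold with $\varrho^\star$ in place of $\varrho$.

\paragraph{Step 5: the bound $\varrho^\star\gtrsim s$.}
We use Assouad's method. Make each state of $P^\star$-mass at least $1/(2n)$ a cell. Group the other states greedily into cells with mass in $[1/(2n),1/n)$, leaving over less than $1/(2n)$. Each cell contributes at most $1$ to $s$ and the leftover contributes less than $1/2$, so there are at least $\lfloor s\rfloor$ cells. Select $m':=\lfloor s/2\rfloor\ge s/4$ disjoint pairs of cells $(A_j,A_j')$, with masses $u_j\le v_j$.

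Put $\gamma_j:=\frac14\sqrt{u_j/n}$, so that $\gamma_j/u_j\le1/2$. For $\theta\in\{-1,1\}^{m'}$, obtain $P^\theta$ by multiplying $P^\star$ by $1+\theta_j\gamma_j/u_j$ on $A_j$ and by $1-\theta_j\gamma_j/v_j$ on $A_j'$. Then $P^\star/2\le P^\theta\le3P^\star/2$, and
\[
d_{\mathrm H}^2(P^\theta,P^\star)\le\sum_j\gamma_j^2\Big(\frac1{u_j}+\frac1{v_j}\Big)\le\frac{m'}{8n}.
\]
Hence $P^\theta\in\mathcal N_n(P^\star)$.

If $\theta$ and $\theta'$ differ only at $j$, the $\chi^2$ divergence between $P^\theta$ and $P^{\theta'}$ is at most $8\gamma_j^2(1/u_j+1/v_j)\le1/n$. By Pinsker's inequality, the laws of the two samples are within $2^{-1/2}$ in TV. For uniform $\theta$, any guess of $\theta_j$ is thus wrong with probability at least $(1-2^{-1/2})/2$.

On $A_j$, the two possible vectors $\sqrt{P^\theta}$ are at squared Euclidean distance at least $\gamma_j^2/u_j=1/(16n)$, because $\sqrt{1+t}-\sqrt{1-t}\ge t$ on $[0,1]$. Guess $\theta_j$ by choosing the vector nearer to $\sqrt{\widetilde P}$. Each wrong guess contributes at least $1/(64n)$ to $d_{\mathrm H}^2(P^\theta,\widetilde P)\le\KL(P^\theta\Vert\widetilde P)$. Summing over $j$ gives $\varrho^\star\gtrsim m'\gtrsim s$.\qed

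\subsection{Proofs of Corollary~\ref{cor:cluster} and Theorem~\ref{thm:constant}}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
Every member of the class has $\en\le s\ell_r+md\log K$, so Theorem~\ref{thm:main} gives the upper bound.

For the lower bound we use \citet[Theorem~8]{yc}. On an alphabet of $k\ge4$ symbols and for $2\le u\le\min\{n,k\}$, the minimax KL risk under the constraint $\sn\le u$ is $\gtrsim u\log(ek/u)/n$. They state this for $k=K^d$, and their proof uses only the size of the alphabet. Since $\mathcal P_m\subseteq\mathcal P_{s,m,r}$ and $m\le K^{d/2}$, the minimax risk is $\gtrsim md\log K/n$.

The union of $m$ balls of radius $r$ with independent uniform centers has expected size
\[
K^d\big(1-(1-V_r/K^d)^m\big)\ge\tfrac12\min\{mV_r,K^d\}\ge\tfrac12s\sqrt{V_r}.
\]
Fix such a union $F$ of at least this size. Since $V_r\ge4$, we have $|F|\ge\max\{s,4\}$. Every member of $\mathcal P_s$ supported on $F$ belongs to $\mathcal P_{s,m,r}$. Conditioning an estimator on $F$ cannot increase its loss at these members. The quoted bound, on the alphabet $F$, gives risk $\gtrsim s\log(e|F|/s)/n\ge s\ell_r/(2n)$.

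For the last claim, let $P$ have $s$ atoms in $F$, with $s-1$ of them of mass $1/n$. Suppose $\widetilde P$ is constant on $O^c$. The set $O^c$ has at least $K^d-s$ states, and $P$ charges at most $s$ of them. The chain rule for KL divergence gives
\[
\KL(P\Vert\widetilde P)\ge P(O^c)\log\frac{K^d-s}s\ge P(O^c)\,\frac d4\log K,
\]
because $K^{d/2}-1\ge K^{d/4}$ when $K^d\ge8$. Finally, $\E P(O^c)\ge\frac{s-1}n(1-\frac1n)^n\ge\frac s{8n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
By Theorem~\ref{thm:main}(i), the maximal risk of $\Qrn$ is at most $\frac sn\{\log(K^d/s)+C\}$.

For the lower bound, fix $\eta\in(0,1)$. Apply Lemma~\ref{lem:plant} with $P^\circ$ a point mass, $m=\lfloor(s-1)/\eta\rfloor$, and $F_j=\X$ for all $j$. Then $s-2\le\eta m\le s-1$, so $P^Z\in\mathcal P_s$. Either $\varrho\ge s\log(K^d/s)$, or $\Sigma\le s\log(eK^d/s)$. In the second case,
\[
\varrho\ge(1-\eta)\eta m\log\frac{\eta(1-\eta)K^d}{2es\log(eK^d/s)}=(1-\eta-o(1))\,s\log\frac{K^d}s.
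\]
The $o(1)$ term does not depend on the estimator, and $\eta$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stop}}

By Hoeffding's inequality, a ball of radius $d/4$ in $\{1,2\}^d$ holds at most a fraction $e^{-d/8}<1/s$ of that cube. We can therefore choose greedily $s$ states at pairwise distances at least $d/4$. Put $m:=s-1$. Let $P_0$ give mass $1/n$ to $m$ of these states and mass $1-m/n\ge1/2$ to the last one, $x_\star$. Its entropy is at most $\frac mn\log(en)$. Let $u\le m$ be the number of unobserved states of mass $1/n$, so that $\E u\ge m/4$.

Fix $\delta>0$ and put $\beta:=1-e^{-\delta}$. Every entry of $\mP_\delta$ is at most $(1-\beta/2)^d$, so $\widehat P_\delta(x_\star)\le e^{-d\beta/2}$. Each unobserved atom $y$ satisfies $\widehat P_\delta(y)\le(\beta/K)^{d/4}$. Writing the KL divergence as cross-entropy minus entropy,
\[
\KL(P_0\Vert\widehat P_\delta)\ge\frac d4\Big(\beta+\frac un\log\frac K\beta\Big)-\frac mn\log(en).
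\]
Since $\beta\ge\frac mn\log_+\frac{\beta n}m\ge\frac un\log\frac{\beta n}m$, it follows that
\[
\KL(P_0\Vert\widehat P_\delta)\ge\frac{du}{4n}\log\frac{Kn}m-\frac mn\log(en).
\]
The right side is free of $\delta$. The inequality also holds at $\delta=0$, where the left side is infinite if $u>0$. The assumptions on $d$ and $s$ give
\[
\log(en)=\log\frac nm+\log(em)\le\frac d{32}\log\frac{Kn}m.
\]
Taking the infimum over $\delta$ and then expectations yields the lower bound $\frac{md}{32n}\log\frac{Kn}m\ge\frac{sd}{64n}\log\frac{Kn}s$.

For the second claim, let $b:=((1-e^{-1/n})/K)^d\le(Kn)^{-d}$. Every mass of $\widehat P_{1/n}$ is at least $b$. The proof of \citet[Theorem~6]{yc} shows that their estimator satisfies $\KL(\widehat P_{1/n}\Vert Q_{1/n})\lesssim b$ for every sample. The compactness argument in Lemma~\ref{lem:train} then gives $\sum_y(Q_{1/n}(y)-\widehat P_{1/n}(y))^2/\widehat P_{1/n}(y)\lesssim b$. Summing \eqref{eq:three} with $q=Q_{1/n}(y)$ and $w=\widehat P_{1/n}(y)$ gives
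\[
\KL(P_0\Vert\widehat P_{1/n})\le2\KL(P_0\Vert Q_{1/n})+Cb,
\]
and the claim follows from the first part.\qed

\end{document}
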